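# Residual lower bounds for hemicontinuous monotone variational inequalities and pseudocontractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative regularization converges in norm to a fixed point of every hemicontinuous pseudocontractive self-mapping $T$ of a bounded, closed, and convex subset $C$ of a Hilbert space. We show that, in general, no method can supplement this with a small residual $\|x_n-Tx_n\|$. For each $\rho\in(0,1)$ we construct a continuum of such mappings on the unit ball of $\ell^2$. Any deterministic or randomized method, run forever with exact evaluations, keeps all its residuals above $\rho$ on all but countably many of them (almost surely, if it is randomized). In a separable space, we prove that the worst-case lower limit of the residuals of iterative regularization equals the Hausdorff measure of noncompactness of $C$. We also give two-sided bounds for the best deterministic method. They show that iterative regularization is optimal on ellipsoids and under pointwise constraints in $L^2$, but not on the $\ell^p$ balls in $\ell^2$, $1\le p<2$, where arbitrarily small residuals can be found.

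**MSC:** 47H05; 47J20; 47J25; 65Y20

**Keywords:** monotone variational inequality; hemicontinuity; pseudocontraction; residual; lower bound; measure of noncompactness

## 1 Introduction

This paper concerns the residuals that iterative methods can reach for monotone variational inequalities with a hemicontinuous operator. Let $C$ be a nonempty, bounded, closed, and convex subset of a separable real Hilbert space $H$, and let $F:C\to H$ be monotone. One seeks $x^*\in C$ with
$$\langle Fx^*,x-x^*\rangle\ge0\quad\text{for all }x\in C.\tag{1.1}$$
A candidate $x$ is usually tested by its residual $\|x-P_C(x-Fx)\|$, where $P_C$ is the metric projection. If $F=I-T$ with $T:C\to C$ pseudocontractive, then the solutions are the fixed points of $T$, and the residual is $\|x-Tx\|$.

In 1974, Bruck [1] gave a norm convergent iteration for demicontinuous pseudocontractions. Zhou, Zhou, and Feng [2] treated (1.1) for hemicontinuous operators satisfying the generalized Lipschitz condition $\|Fx-Fy\|\le c(1+\|x-y\|)$. For $F=I-T$, with the identity as regularizer, their method is
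$$x_1\in C,\quad u\in H,\qquad x_{n+1}=P_C\big[(1-\alpha_n-\beta_n)x_n+\alpha_nu+\beta_nTx_n\big],\tag{1.2}$$
where $\alpha_n,\beta_n\in(0,1]$ satisfy
$$\frac{\alpha_n}{\beta_n}\to0,\quad\frac{\beta_n^2}{\alpha_n}\to0,\quad\alpha_n\to0,\quad\sum_n\alpha_n=\infty,\quad\frac{|\alpha_n-\alpha_{n-1}|+|\beta_n-\beta_{n-1}|}{\alpha_n^2}\to0.\tag{1.3}$$
They proved that (1.2) converges in norm to a fixed point of every hemicontinuous pseudocontraction $T:C\to C$.

If $T$ is continuous, the residuals therefore tend to zero. In the Lipschitz case much more is known. Chidume and Zegeye [3] obtained vanishing residuals in Banach spaces, and Cai and Zheng [4] obtained the rate $O(n^{-1/2})$ for an anchored projection method. For demicontinuous mappings, Körnlein [5] analyzed Bruck's iteration quantitatively through the regularization path. In that setting, closeness to the solution does not control the residual.

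**Example 1.1** Let $B$ be the closed unit ball of $\ell^2$, and let $Tx$ minimize $\sum_i4^{-i}v(i)^2+\langle x,v\rangle$ over $v\in B$. By Lemma 2.5 below, $T$ is a demicontinuous pseudocontraction. We have $T0=0$, but $T(2\cdot4^{-n}e_n)=-e_n$ for the unit vectors $e_n$.

This example does not show that a method is forced to visit such points, which leads to the following problem.

**Question** Under hemicontinuity alone, can (1.2), or any other method based on evaluations of $T$, be guaranteed to produce a point with small residual?

We answer this as follows.

1. On the unit ball of $\ell^2$, no deterministic or randomized method can guarantee any residual below $1$, however long it runs (Theorem 3.1). The center has residual at most $1$, so evaluations bring no improvement in the worst case.
2. For every $C$ and all parameters satisfying (1.3), the worst-case value of $\liminf_n\|x_n-Tx_n\|$ for (1.2) is exactly the Hausdorff measure of noncompactness of $C$ (Theorem 3.2).
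3. The best guarantee of a deterministic method lies between two geometric constants of $C$ (Theorem 3.4). These bounds determine it for ellipsoids, pointwise constraints, and $\ell^p$ balls with $1\le p<2$. On the last sets it is zero, although they are not compact (Theorem 4.1).

In these lower bounds, $I-T$ is demicontinuous, generalized Lipschitz, and $1$-strongly monotone.

The classical lower bounds of Nemirovski and Yudin [6] fix the number of evaluations before choosing the instance. So does the recent impossibility theorem for small gradients of Yang and Yang [7, Theorem 2.1]. Hinder and Jiang [8] construct single smooth instances in Hilbert space that limit asymptotic rates. Here a single mapping keeps every residual of an infinite run above a sharp positive constant. The obstruction also differs from the one in Goebel's minimal displacement problem [9], since our mappings do have fixed points.

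Section 2 contains definitions and auxiliary facts, and Section 3 proves the main results. Section 4 applies them to particular constraint sets, monotone equations, and convex minimization.

## 2 Preliminaries

Throughout, $H$ and $C$ are as in Section 1, and $\rightharpoonup$ denotes weak convergence. A mapping $T$ is

- *pseudocontractive* if $I-T$ is monotone;
- *hemicontinuous* if it is continuous from each line segment into the weak topology;
- *demicontinuous* if $x_j\to x$ implies $Tx_j\rightharpoonup Tx$.

We write $\mathcal P(C)$ for the set of hemicontinuous pseudocontractions $T:C\to C$.

A *deterministic method* is a sequence of arbitrary maps $\Phi_n:H^{n-1}\to H$, with $\Phi_1$ a constant. Its run on $T$ is
$$x_n=\Phi_n(Tx_1,\dots,Tx_{n-1}),\qquad n\ge1.$$
All trial points and all outputs are to be listed among the $x_n$. Thus line searches, inner iterations, and averaging are covered. A *randomized method* depends in addition on a random element $\omega$, with each $\Phi_n$ jointly measurable. A method is *on $C$* if it takes its values in $C$. Put
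$$\delta(C)=\inf_{\Phi}\ \sup_{T\in\mathcal P(C)}\ \inf_{n\ge1}\|x_n-Tx_n\|,$$
where $\Phi$ ranges over the deterministic methods on $C$.

We compare $\delta(C)$ with three constants.

(i) The *Hausdorff measure of noncompactness* $\chi(C)$ is the infimum of those $r$ for which finitely many balls of radius $r$ in $H$ cover $C$.

(ii) Call a closed convex set $K$ *$r$-hollow at $z\in K$* if $\{v\in K:\|v-z\|\ge r\}$ is weakly dense in $K$. For example, an infinite-dimensional closed ball of radius $r$ is $r$-hollow at its center. Let $\kappa(C)$ be the supremum of those $r\ge0$ for which some closed convex subset of $C$ is $r$-hollow at one of its points.

(iii) For $A\subset C$ and $\varepsilon>0$, let $s_\varepsilon(A)$ consist of those $v\in A$ for which there are $v_j\in A$ with $v_j\rightharpoonup v$ and $\liminf_j\|v_j-v\|\ge\varepsilon$. Each application of $s_\varepsilon$ lowers the supremum of $\|v\|^2$ by at least $\varepsilon^2$. Hence there is a least $k$ with $s_\varepsilon^k(C)=\emptyset$. This number, denoted by $\operatorname{Sz}(C,\varepsilon)$, is a version of the Szlenk index [10]. Put
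$$\sigma(C)=\inf_{\varepsilon>0}\varepsilon\sqrt{\operatorname{Sz}(C,\varepsilon)}.$$

The *quasi-relative interior* $\operatorname{qri}C$ (see [11]) consists of those $y\in C$ such that every continuous linear functional minimized over $C$ at $y$ is constant on $C$. It contains $\sum_i2^{-i}c_i$ whenever $\{c_i\}$ is a dense sequence in $C$. If $y\in\operatorname{qri}C$, $z\in C$, and $0\le t<1$, then $(1-t)y+tz\in\operatorname{qri}C$. In particular, $\operatorname{qri}C$ is dense in $C$.

Given a bounded set $K$ and an orthonormal basis $\{e_i\}$, we use the quadratic form
$$q(v)=c\sum_i2^{-i}\langle v,e_i\rangle^2,\tag{2.1}$$
where $c>0$ is chosen so that $q\le1$ on $K-K$. It is strictly convex, and it is weakly continuous on bounded sets.

Conditions (1.3) imply $\beta_n\to0$ and $\sum_n\beta_n=\infty$. Consequently, a nonnegative sequence with $t_{n+1}\le(1-\beta_n)t_n+o(\beta_n)$ tends to zero [2, Lemma 2.6].

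**Lemma 2.1** (see [2, Corollaries 3.1 and 4.1])

(a) *If $F:C\to H$ is hemicontinuous and strongly monotone, then (1.1) has a unique solution.*

(b) *If $T\in\mathcal P(C)$ and (1.3) holds, then (1.2) converges in norm to a fixed point of $T$.*

The next four lemmas are standard in substance. We prove the forms that we need.

**Lemma 2.2** *The number $\chi(C)$ is the supremum of $\limsup_j\|z_j-z\|$ over all weakly convergent sequences $z_j\rightharpoonup z$ in $C$.*

*Proof* Along any subsequence contained in a ball with center $c$ and radius $r$, we have $\limsup\|z_j-z\|^2\le r^2-\|z-c\|^2$. Thus the supremum is at most $\chi(C)$.

Conversely, let $0<r<\chi(C)$, and let $P_j$ be finite-rank orthogonal projections increasing to $I$. Since $P_jC$ is compact, there are $z_j\in C$ with $\|(I-P_j)z_j\|>r$. A subsequence with weak limit $z$ satisfies $\liminf\|z_j-z\|\ge r$. $\square$

**Lemma 2.3** *Let $T\in\mathcal P(C)$, let $x_j\to x$ in $C$, and let $Tx_j\rightharpoonup w$. Then*
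$$\langle w-Tx,z-x\rangle\ge0\quad\text{for all }z\in C.\tag{2.2}$$
*If $\langle w-Tx,y-x\rangle\le0$ for some $y\in\operatorname{qri}C$, then $w=Tx$. In particular, $T$ is demicontinuous at every point of $\operatorname{qri}C$.*

*Proof* Put $F=I-T$ and $z_t=x+t(z-x)$, $0<t\le1$. Passing to the limit in $\langle Fx_j-Fz_t,x_j-z_t\rangle\ge0$ gives $\langle x-w-Fz_t,x-z\rangle\ge0$. Letting $t\to0$ proves (2.2).

Under the additional hypothesis, $y$ minimizes $\langle w-Tx,\cdot\rangle$ over $C$, so this functional is constant on $C$. Since $w,Tx\in C$, we get $w=Tx$. For the last assertion, take $y=x$ and use weak compactness. $\square$

**Lemma 2.4** *Let $T\in\mathcal P(C)$ and $F=I-T$. For $y\in C$ and $\mu\ge0$ there is a unique $J_\mu y\in C$ with*
$$J_\mu y+\mu FJ_\mu y=y.$$
*The mapping $J_\mu$ is nonexpansive and maps $\operatorname{qri}C$ into itself. The curve $\mu\mapsto FJ_\mu y$ is norm continuous on $[0,\infty)$.*

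*Proof* Lemma 2.1(a) gives $x\in C$ with $\langle x+\mu Fx-y,z-x\rangle\ge0$ for all $z\in C$. The choice $z=(y+\mu Tx)/(1+\mu)$ forces $x=z$. This proves existence and the assertion about $\operatorname{qri}C$. Uniqueness and nonexpansiveness follow from monotonicity.

Subtracting the equations for $\mu$ and $\nu$ and using monotonicity gives
$$\|J_\mu y-J_\nu y\|\le|\mu-\nu|\operatorname{diam}C.$$
Hence $FJ_\mu y=(y-J_\mu y)/\mu$ is continuous for $\mu>0$, and $J_\mu y\to y$ as $\mu\to0$. Monotonicity also gives $\langle FJ_\mu y-Fy,FJ_\mu y\rangle\le0$, so that
$$\|FJ_\mu y-Fy\|^2\le-\langle FJ_\mu y-Fy,Fy\rangle.$$
Apply (2.2), with $x=y$ and $z=Ty$, to the weak cluster points of $TJ_\mu y$ as $\mu\to0$. It shows that the right-hand side has nonpositive upper limit. $\square$

**Lemma 2.5** *Let $K\subset H$ be nonempty, bounded, closed, and convex, and let $h:K\to\mathbb R$ be strictly convex and lower semicontinuous. Define*
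$$T_hx=\operatorname*{argmin}_{v\in K}\{h(v)+\langle x,v\rangle\},\qquad x\in H.$$
*Then $T_h$ is demicontinuous and*
$$\langle T_hx-T_hy,x-y\rangle\le0.\tag{2.3}$$
*In particular, $T_h|_C\in\mathcal P(C)$ if $K\subset C$. If $0\in K$ and $h(0)-\min h\le\varepsilon$, then*
$$\|x-T_hx\|^2\ge\|T_hx\|^2-2\varepsilon.\tag{2.4}$$

*Proof* The minimizer exists by weak compactness and is unique by strict convexity. If $x_j\to x$, every weak cluster point of $T_hx_j$ minimizes $h+\langle x,\cdot\rangle$, which proves demicontinuity. Adding the two inequalities that compare $T_hx$ with $T_hy$ gives (2.3). Comparing $T_hx$ with $0$ gives $\langle x,T_hx\rangle\le\varepsilon$, and (2.4) follows. $\square$

## 3 Main results

We begin with an explicit family on the closed unit ball $B$ of $\ell^2$, indexed by sequences of signs. To obtain a small residual a method must guess all the signs, whereas an unsuccessful evaluation reveals only finitely many.

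**Theorem 3.1** *Let $0<\rho<1$. There are demicontinuous mappings $T_\zeta:\ell^2\to B$, $\zeta\in\{-1,1\}^{\mathbb N}$, which satisfy (2.3) and have the following property. For every deterministic or randomized method, and for all but countably many $\zeta$, the run on $T_\zeta$ satisfies*
$$\|x_n-T_\zeta x_n\|>\rho\quad\text{for all }n\ge1$$
*(almost surely, in the randomized case). In particular, $\delta(B)=1$.*

*Proof* Fix $r\in(\rho,1)$ and a smooth function $\phi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put
$$\psi_i(v)=\phi\Big(i\Big(\sum_{k<i}v(k)^2-r^2\Big)\Big).$$
Let $L_i\ge1$ bound the norms of the first two derivatives of $\psi_i$ on $B$. Set
$$\lambda_1=\frac{r^2-\rho^2}{16},\qquad\lambda_i=\frac{\lambda_{i-1}}{48L_i^2}\quad(i\ge2).$$
For $\zeta\in\{-1,0,1\}^{\mathbb N}$ define
$$h_\zeta(v)=\sum_{i\ge1}\lambda_i\big(v(i)^2+3\zeta(i)v(i)\psi_i(v)\big),\qquad v\in B.\tag{3.1}$$
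The series and its first two derivatives converge uniformly on $B$. Moreover, $h_\zeta(0)=0$ and $|h_\zeta|\le8\lambda_1$.

We check strict convexity. For $d\in\ell^2$ put $D_i=(\sum_{k<i}d(k)^2)^{1/2}$. The second derivative of $3v(i)\psi_i(v)$ in the direction $d$ has absolute value at most
$$6L_i|d(i)|D_i+3L_iD_i^2\le d(i)^2+12L_i^2D_i^2.$$
Since $12\sum_{i>k}L_i^2\lambda_i=\frac14\sum_{i\ge k}\lambda_i\le\frac12\lambda_k$, we obtain
$$h_\zeta''(v)(d,d)\ge\sum_k\Big(\lambda_k-12\sum_{i>k}L_i^2\lambda_i\Big)d(k)^2\ge\frac12\sum_k\lambda_kd(k)^2.$$
Thus Lemma 2.5 applies, and we put $T_\zeta=T_{h_\zeta}$.

Let $\Xi$ be the countable set of finitely supported elements of $\{-1,0,1\}^{\mathbb N}$. Take $\zeta\in\{-1,1\}^{\mathbb N}$ and $x\in\ell^2$, and write $v=T_\zeta x$. There are two cases.

*Case 1: $\|v\|\le r$.* Then $v$ is interior to $B$, and $\psi_i(v)=1$, $\psi_i'(v)=0$ for every $i$. The optimality condition is
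$$x(i)=-\lambda_i\big(2v(i)+3\zeta(i)\big),\qquad i\ge1.$$
Hence $\zeta=-\operatorname{sgn}x$, with the sign taken coordinatewise.

*Case 2: $\|v\|>r$.* By (2.4), $\|x-v\|^2>r^2-16\lambda_1=\rho^2$. Choose $k$ with $\sum_{i\le k}v(i)^2>r^2+1/k$. All the $\psi_i$ with $i>k$ vanish on a common neighborhood of $v$. On it, $h_\zeta=h_\xi$, where
$$\xi=(\zeta(1),\dots,\zeta(k),0,0,\dots)\in\Xi.$$
Thus $v$ is a local, and hence global, minimizer of $h_\xi+\langle x,\cdot\rangle$ on $B$. That is, $T_\zeta x=T_\xi x$.

Now fix a method. For a finite word $s=(\xi_1,\dots,\xi_{n-1})$ over $\Xi$, let $X_s$ be the $n$th point that the method produces when its $k$th evaluation is answered by $T_{\xi_k}$, for each $k<n$. There are countably many words. In the randomized case each $X_s$ is a random variable, because demicontinuous mappings on $\ell^2$ are Borel.

Call $\zeta$ *exceptional* if $\mathbb P(-\operatorname{sgn}X_s=\zeta)>0$ for some word $s$. A random variable has at most countably many atoms, so only countably many $\zeta$ are exceptional.

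For any other $\zeta$, almost surely $-\operatorname{sgn}X_s\ne\zeta$ for every $s$. Consider the run on $T_\zeta$ in that event. If $x_n=X_s$, then Case 1 is excluded. Case 2 shows that the residual at $x_n$ exceeds $\rho$ and that $x_{n+1}=X_{(s,\xi)}$ for some $\xi\in\Xi$. Induction from the empty word proves the assertion.

Finally, $\|0-T0\|\le1$ for every $T:B\to B$, so $\delta(B)=1$. $\square$

**Remark 3.1** The fixed point $x^*$ of $T=T_\zeta$ is easy to approximate in norm. Let $x_1\in B$ and $x_{n+1}=(1-\frac1n)x_n+\frac1nTx_n$. By (2.3),
$$n^2\|x_{n+1}-x^*\|^2\le(n-1)^2\|x_n-x^*\|^2+4.$$
Thus $\|x_{n+1}-x^*\|\le2/\sqrt n$, uniformly in $\zeta$ and $\rho$.

We next determine the worst case of (1.2) on every set $C$.

**Theorem 3.2** *Let $\{\alpha_n\}$ and $\{\beta_n\}$ satisfy (1.3). Then, for the iteration (1.2),*
$$\sup_{T\in\mathcal P(C),\ x_1\in C,\ u\in H}\ \liminf_{n\to\infty}\|x_n-Tx_n\|=\chi(C).$$
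*The supremum is unchanged if one requires that $u=x_1$ and that $T$ be demicontinuous and satisfy (2.3).*

*Proof* We first prove the upper bound. By Lemma 2.1(b), $x_n\to x^*=Tx^*$. Since $(1-\beta_n)x_n+\beta_nTx_n\in C$, we have
$$\|x_{n+1}-x_n-\beta_n(Tx_n-x_n)\|\le\alpha_n\|u-x_n\|=o(\beta_n).$$
Summation gives $\sum_{n\le N}\beta_n(Tx_n-x_n)=o(\sum_{n\le N}\beta_n)$. Fix $y\in\operatorname{qri}C$. It follows that
$$\liminf_n\langle Tx_n-x_n,y-x^*\rangle\le0.$$
Hence some subsequence satisfies $Tx_{n_j}\rightharpoonup w$ with $\langle w-x^*,y-x^*\rangle\le0$. Lemma 2.3 gives $w=x^*$, and Lemma 2.2 gives $\limsup_j\|x_{n_j}-Tx_{n_j}\|\le\chi(C)$.

For the lower bound, let $0<\rho<\chi(C)$. We construct a run first and then a mapping that produces it.

*Step 1: normalization.* By Lemma 2.2 there are $z_j\rightharpoonup z$ in $C$ and $\theta\in(0,1)$ with $(1-\theta)\lim_j\|z_j-z\|>\rho$. Choose $z'\in C\setminus\{z\}$ and put $u=(z+z')/2$. After a translation and a dilation, with $\rho$ rescaled accordingly, we may assume that
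$$(1-\theta)z+\theta u=0,\qquad\|u\|=1.$$
The segment $[z,z']$ then contains $pu$ for $-\theta\le p\le2$. The combinations $(1-\theta)z_j+\theta pu$, $0\le p\le2$, show that $(1-\theta)(z_j-z)+tu\in C$ for $|t|\le\theta$.

Let $a_j$ be the component of $(1-\theta)(z_j-z)$ orthogonal to $u$. After discarding finitely many terms, we have
$$a_j\rightharpoonup0,\qquad\lim_j\|a_j\|>\rho,\qquad a_j+tu\in C\quad(|t|\le\theta/2).\tag{3.2}$$

*Step 2: the component along $u$.* Choose $n_0$ such that $\alpha_n+2\beta_n<1$ for $n\ge n_0$. For $0\le\varepsilon\le\theta/4$ define
$$p_1=1,\qquad p_{n+1}=(1-\alpha_n-\beta_n-\varepsilon\beta_n)p_n+\alpha_n.$$
If $\varepsilon=0$, then $p_{n+1}=(1-\beta_n)p_n+\alpha_n(1-p_n)$, so all $p_n$ lie in $[0,1]$. For small $\varepsilon>0$, therefore, $p_n\in[-\theta,2]$ for $n\le n_0$. For $n\ge n_0$, the number $p_{n+1}$ is a convex combination of $p_n$, $0$, and $1$, and $|p_{n+1}|\le(1-\beta_n)|p_n|+\alpha_n$. Thus all $p_n$ lie in $[-\theta,2]$, and $p_n\to0$.

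As a polynomial in $\varepsilon$, $p_n$ has degree exactly $n-1$. Avoiding a countable set, we may fix a small $\varepsilon>0$ for which the $p_n$ are nonzero and distinct. Then
$$\tau_n=\frac\varepsilon8\inf_{k\ne n}(p_k-p_n)^2\tag{3.3}$$
is positive and tends to zero.

*Step 3: the run.* Let $q$ be as in (2.1), with $K=C$. Put $w_n=0$ for $n<n_0$. By (3.2), we can choose $\{w_n\}_{n\ge n_0}$ as a subsequence of $\{a_j\}$ such that
$$q(w_n)\le\tau_n,\qquad|\langle w_m,w_n\rangle|\le\min\{\tau_m,\tau_n\}\quad(m\ne n).$$
Define $y_1=0$ and
$$y_{n+1}=(1-\alpha_n-\beta_n)y_n+\beta_nw_n,\qquad x_n=p_nu+y_n,\qquad v_n=w_n-\varepsilon p_nu.$$
Then $v_n\in C$, $x_1=u$, and
$$x_{n+1}=(1-\alpha_n-\beta_n)x_n+\alpha_nu+\beta_nv_n.\tag{3.4}$$
For $n\le n_0$ we have $x_n=p_nu\in C$, and the later $x_n$ belong to $C$ by convexity.

Each $y_k$ is orthogonal to $u$ and is a convex combination of $0,w_1,\dots,w_{k-1}$. Hence
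$$\langle y_k,w_k\rangle\le\tau_k,\qquad\langle y_k,w_n\rangle\ge-\tau_n\quad\text{for all }k,n.\tag{3.5}$$
Since $w_n\rightharpoonup0$, the recursion gives $y_n\rightharpoonup0$, and so $x_n\rightharpoonup0$. Moreover,
$$\|x_n-v_n\|^2\ge\|y_n-w_n\|^2\ge\|w_n\|^2-2\tau_n.$$
Thus $\liminf_n\|x_n-v_n\|>\rho$.

*Step 4: the mapping.* Define continuous, strictly convex functions on $C$ by
$$g_0(v)=\frac{\langle u,v\rangle^2}{2\varepsilon}+q(v-\langle u,v\rangle u),$$
$$g_k(v)=g_0(v_k)+\langle x_k,v_k-v\rangle+\tau_kq(v-v_k),\qquad k\ge1,$$
and let $h=\sup_{k\ge0}g_k$. Note that $g_0(v_k)=\frac\varepsilon2p_k^2+q(w_k)$.

By (3.5), $g_k(v)\le3\tau_k-\langle x_k,v\rangle$ for $k\ge1$, so $\limsup_kg_k(v)\le0\le g_0(v)$. The supremum defining $h$ is therefore attained at every point. It follows that $h$ is finite and strictly convex, and it is clearly lower semicontinuous.

For distinct $k,n\ge1$, (3.5) and (3.3) give
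$$\begin{aligned}
g_k(v_n)&\le\frac\varepsilon2p_k^2-\varepsilon p_k(p_k-p_n)+3\tau_k+\tau_n\\
&=\frac\varepsilon2p_n^2-\frac\varepsilon2(p_k-p_n)^2+3\tau_k+\tau_n\le g_0(v_n).
\end{aligned}$$
Hence $h(v_n)=g_0(v_n)=g_n(v_n)$. Since $h\ge g_n$ and $v_n$ minimizes $g_n+\langle x_n,\cdot\rangle$, we conclude that $T_hx_n=v_n$. By (3.4), $\{x_n\}$ is the run of (1.2) on $T_h$. Lemma 2.5 finishes the proof. $\square$

To bound all deterministic methods on a general set, we show that the values they observe can be confined to any weakly dense set. The proof follows the resisting oracle idea of [6]. The additional point is to preserve strict convexity through infinitely many modifications.

**Theorem 3.3** *Let $K\subset H$ be nonempty, bounded, closed, and convex. Let $E$ be a weakly dense subset of $K$, and let $\varepsilon>0$. For every deterministic method there is a strictly convex, weakly continuous function $h:K\to[0,\varepsilon]$ such that the run on $T_h$ satisfies $T_hx_n\in E$ for all $n$.*

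*Proof* Take $q$ from (2.1), fix $z\in K$, and put $h_0=\frac\varepsilon2q(\cdot-z)$. We construct strictly convex, weakly continuous functions $h_0\le h_1\le\cdots$ and points $v_n\in E$ such that
$$x_k=\Phi_k(v_1,\dots,v_{k-1}),\qquad T_{h_n}x_k=v_k\quad(1\le k\le n).\tag{3.6}$$
Once $h_k$ is defined, weak compactness provides $\eta_k\in(0,\varepsilon]$ with
$$\frac{h_k(v)+h_k(w)}2-h_k\Big(\frac{v+w}2\Big)\ge\eta_k\quad\text{whenever }q(v-w)\ge\frac1{k+1}.\tag{3.7}$$

At stage $n$, let $g=h_{n-1}+\langle x_n,\cdot\rangle$ attain its minimum $m$ at $w$. If $w\in E$, put $v_n=w$ and $h_n=h_{n-1}$.

Otherwise $g(v_k)>m$ for $1\le k<n$. Choose $\tau>0$ with
$$2\tau\le g(v_k)-m\quad(1\le k<n),\qquad2\tau\le2^{-n-1}\min\{\eta_0,\dots,\eta_{n-1}\}.$$
By weak density there is $v_n\in E$ with $g(v_n)\le m+\tau$. Set
$$h_n=\max\{g,\ m+\tau+\tau q(\cdot-v_n)\}-\langle x_n,\cdot\rangle.$$
This function is strictly convex and weakly continuous, and $T_{h_n}x_n=v_n$. Also $0\le h_n-h_{n-1}\le2\tau$, and $h_n(v_k)=h_{n-1}(v_k)$ for $k<n$. Raising a function while keeping its value at the minimizer preserves that minimizer, so (3.6) holds.

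The $h_n$ converge uniformly to a convex, weakly continuous function $h$ with $0\le h-h_k\le\eta_k/2$ for every $k$. In particular, $0\le h\le\varepsilon$. Any two distinct points fall under (3.7) for some $k$, so $h$ is strictly convex. Passing to the limit in (3.6) shows that $v_k$ minimizes $h+\langle x_k,\cdot\rangle$. Hence $\{x_k\}$ is the run on $T_h$, and $T_hx_k=v_k\in E$. $\square$

**Theorem 3.4** *For every nonempty, bounded, closed, and convex subset $C$ of a separable Hilbert space,*
$$\kappa(C)\le\delta(C)\le\min\{\chi(C),\sigma(C)\}.$$
*More precisely, every dense sequence $\{d_n\}$ in $\operatorname{qri}C$ satisfies $\inf_n\|d_n-Td_n\|\le\sigma(C)$ for all $T\in\mathcal P(C)$.*

*Proof* Let $K\subset C$ be $r$-hollow at a point, which we translate to $0$. Given a deterministic method on $C$, apply Theorem 3.3 with $E=\{v\in K:\|v\|\ge r\}$. By (2.4), all squared residuals are at least $r^2-2\varepsilon$. Thus $\kappa(C)\le\delta(C)$. Theorem 3.2 gives $\delta(C)\le\chi(C)$.

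It remains to prove the last assertion. Put $F=I-T$ and suppose that $\|Fd_n\|\ge\rho>0$ for all $n$.

Let $x\in\operatorname{qri}C$ and $\|Fx\|<t\le\rho$. We first find $y_j\in\operatorname{qri}C$ such that
$$\|Fy_j\|=t,\qquad Ty_j\rightharpoonup Tx,\qquad\|Ty_j-Tx\|^2\to t^2-\|Fx\|^2.\tag{3.8}$$
Choose terms $d_{n_j}\to x$ and positive numbers $\mu_j\to0$ with $\|d_{n_j}-x\|/\mu_j\to0$. By Lemma 2.4,
$$\|FJ_{\mu_j}d_{n_j}-Fx\|\le\frac{2\|d_{n_j}-x\|}{\mu_j}+\|FJ_{\mu_j}x-Fx\|\to0.$$
For large $j$, the continuous function $\mu\mapsto\|FJ_\mu d_{n_j}\|$ is thus at least $t$ at $0$ and less than $t$ at $\mu_j$. It equals $t$ at some $\nu_j\in[0,\mu_j]$.

The points $y_j=J_{\nu_j}d_{n_j}$ lie in $\operatorname{qri}C$. They converge to $x$, because $\|y_j-d_{n_j}\|=\nu_jt$. Lemma 2.3 gives $Fy_j\rightharpoonup Fx$, whence $\|Fy_j-Fx\|^2\to t^2-\|Fx\|^2$. This proves (3.8).

Next fix $\varepsilon>0$. We claim that, for every $k\ge0$,
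$$x\in\operatorname{qri}C,\quad\|Fx\|^2+k\varepsilon^2\le\rho^2\quad\Longrightarrow\quad Tx\in s_\varepsilon^k(C).\tag{3.9}$$
This is clear for $k=0$. Assume it for $k$, and let $x$ satisfy the hypothesis for $k+1$. Apply (3.8) with $t^2=\|Fx\|^2+\varepsilon^2$. By induction, $Tx$ and all $Ty_j$ belong to $s_\varepsilon^k(C)$. Hence $Tx\in s_\varepsilon^{k+1}(C)$.

Finally, $J_\mu d_1\in\operatorname{qri}C$ and $\|FJ_\mu d_1\|\le\operatorname{diam}C/\mu$. Taking $\mu$ large in (3.9), we see that $s_\varepsilon^k(C)\ne\emptyset$ whenever $k\varepsilon^2<\rho^2$. Therefore $\rho^2\le\varepsilon^2\operatorname{Sz}(C,\varepsilon)$ for every $\varepsilon>0$, that is, $\rho\le\sigma(C)$. $\square$

**Remark 3.2** We do not claim that either bound in Theorem 3.4 is an equality for every $C$. Its lower bound is proved for deterministic methods only.

## 4 Applications

We first compute $\delta(C)$ for three classical families of constraint sets.

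**Theorem 4.1**

(a) *Let $C$ be the image of the closed unit ball of $H$ under a bounded linear operator $A:H\to H$. Then $\delta(C)=\chi(C)=\|A\|_e$, the distance from $A$ to the compact operators.*

(b) *Let $U\subset\mathbb R^d$ be nonempty, compact, and convex, and let*
$$C=\{x\in L^2([0,1];\mathbb R^d):x(t)\in U\text{ a.e.}\}.$$
*Then $\delta(C)=\chi(C)=R$, the radius of the smallest closed ball containing $U$.*

(c) *Let $1\le p<2$ and $C=\{v\in\ell^2:\|v\|_p\le1\}$. Then $\delta(C)=0$ and $\chi(C)=1$.*

*Proof* (a) For every compact operator $A'$ we have $\chi(C)\le\|A-A'\|$, so $\chi(C)\le\|A\|_e$.

Let $0<r<\|A\|_e$, and let $M$ be the spectral subspace of $AA^*$ for $[r^2,\infty)$. Since $\|(I-P_M)A\|\le r$, this subspace is infinite-dimensional. Every $v\in M$ with $\|v\|\le r$ is the image under $A$ of $A^*(AA^*|_M)^{-1}v$, which has norm at most one. Thus $C$ contains the ball of radius $r$ in $M$, and $\kappa(C)\ge r$. Apply Theorem 3.4.

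(b) Clearly $\chi(C)\le R$. The center $c$ of the smallest ball containing $U$ is a convex combination of finitely many points $u_i\in U$ with $|u_i-c|=R$. Let $K$ consist of the functions with values in the convex hull of these points.

Every step function in $K$ is a weak limit of functions that switch rapidly among the $u_i$ in the appropriate proportions. Such functions are therefore weakly dense in $K$, and all of them are at distance $R$ from the constant $c$. Hence $\kappa(C)\ge R$, and Theorem 3.4 applies.

(c) The unit vectors and Lemma 2.2 give $\chi(C)=1$. Suppose that $v_j\rightharpoonup v$ in $C$ and $\liminf_j\|v_j-v\|_2\ge\varepsilon$. If $P_m$ is the projection onto the first $m$ coordinates, then
$$\|v_j\|_p^p\ge\|P_mv_j\|_p^p+\|(I-P_m)v_j\|_2^p.$$
Letting $j\to\infty$ and then $m\to\infty$ gives $\liminf_j\|v_j\|_p^p\ge\|v\|_p^p+\varepsilon^p$. By induction, $\|v\|_p^p\le1-k\varepsilon^p$ on $s_\varepsilon^k(C)$. Thus $\operatorname{Sz}(C,\varepsilon)\le\varepsilon^{-p}+1$. Since $p<2$, we obtain $\sigma(C)=0$, and so $\delta(C)=0$. $\square$

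**Remark 4.1** By Theorem 3.2, the iteration (1.2) has the best possible worst-case residual among deterministic methods in (a) and (b). In (c), its worst-case lower limit is $1$, while a fixed sequence of evaluation points finds arbitrarily small residuals for every $T\in\mathcal P(C)$.

Operators with bounded range are among the generalized Lipschitz operators singled out in [2]. For equations with such operators, hollow subsets are the only obstruction.

**Theorem 4.2** *Let $Q\subset H$ be bounded, closed, and convex, with $0\in Q$. Let $\mathcal M(Q)$ be the set of hemicontinuous monotone operators $F:H\to Q$ with $\inf_{x\in H}\|Fx\|=0$. Then*
$$\inf_\Phi\ \sup_{F\in\mathcal M(Q)}\ \inf_n\|Fx_n\|=\sup\{r\ge0:\text{some closed convex }K\subset Q\text{ is }r\text{-hollow at }0\},$$
*where $\Phi$ ranges over all deterministic methods that evaluate $F$.*

*Proof* Let $\{x_n\}$ be a fixed dense sequence in $H$, and let $F\in\mathcal M(Q)$. A hemicontinuous monotone operator on $H$ is demicontinuous and maximal monotone, and the closure $K$ of its range is convex (see [12, Chapter II]). Here $0\in K\subset Q$, and $\{Fx_n\}$ is weakly dense in $K$. Thus $K$ is $r$-hollow at $0$ for $r=\inf_n\|Fx_n\|$. This proves the inequality $\le$.

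Conversely, let $K\subset Q$ be $r$-hollow at $0$, and fix a method $\Phi$. Apply Theorem 3.3 to $-\Phi$, with $E=\{v\in K:\|v\|\ge r\}$ and $\varepsilon=1$. The operator $Fx=T_h(-x)$ is demicontinuous and monotone, and $\|Fx_n\|\ge r$ for all $n$.

For $\mu>0$, let $v_\mu$ minimize $h+\frac\mu2\|\cdot\|^2$ over $K$. The optimality condition gives $v_\mu=F(-\mu v_\mu)$, and comparison with $0$ gives $\|v_\mu\|^2\le2/\mu$. Hence $F\in\mathcal M(Q)$. $\square$

Finally, we consider convex minimization. Theorem 4.1 of [2] assumes continuous Fréchet differentiability, so in the unconstrained case the gradients tend to zero along its iteration. With Gâteaux differentiability, no method can guarantee this, even under strong convexity.

**Corollary 4.1** *Let $0<\rho<1$, and fix a deterministic or randomized method that receives exact function values and gradients. There is a continuous, $1$-strongly convex, Gâteaux differentiable function $\varphi:\ell^2\to\mathbb R$ with*
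$$\|\nabla\varphi(x)-\nabla\varphi(y)\|\le2+\|x-y\|,$$
*for which, almost surely, $\|\nabla\varphi(x_n)\|>\rho$ for all $n$.*

*Proof* With $h_\zeta$ as in (3.1), put
$$f_\zeta(x)=-\min_{v\in B}\{h_\zeta(v)+\langle x,v\rangle\},\qquad\varphi_\zeta=\tfrac12\|\cdot\|^2+f_\zeta.$$
The function $f_\zeta$ is convex and $1$-Lipschitz. For $t>0$,
$$-\langle T_\zeta x,d\rangle\le\frac{f_\zeta(x+td)-f_\zeta(x)}t\le-\langle T_\zeta(x+td),d\rangle.$$
By demicontinuity, $\nabla\varphi_\zeta=I-T_\zeta$, which satisfies the stated inequality.

In Case 2 of the proof of Theorem 3.1 we also have $\varphi_\zeta(x)=\varphi_\xi(x)$. The counting argument therefore remains valid when function values are supplied. Take $\varphi=\varphi_\zeta$ for any nonexceptional $\zeta$. $\square$

## 5 Conclusion

Weakening Lipschitz continuity to hemicontinuity preserves the norm convergence of iterative regularization for pseudocontractive self-mappings, but it can make small residuals unreachable. On the unit ball of $\ell^2$, no deterministic or randomized method has a better worst-case guarantee than the center. On a general bounded, closed, and convex set in a separable Hilbert space, the worst-case lower limit of the residuals of (1.2) is exactly $\chi(C)$. The best deterministic guarantee lies between $\kappa(C)$ and $\min\{\chi(C),\sigma(C)\}$, and these bounds determine it for the three families in Theorem 4.1. A formula for $\delta(C)$ valid for every $C$ is left open.
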